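# WEIGHTED CHI-SQUARE ORACLE INEQUALITIES WITH ASYMPTOTICALLY SHARP CONSTANTS

Claude

*Autonomous unpublished manuscript*

We consider estimation of $\sum\alpha_k\theta_k^2$ from $y\sim N_d(\theta,I)$, for arbitrary positive weights. An explicit threshold rule satisfies Johnstone's oracle inequality, with constant $2\log n+1$, for *all* weights, all dimensions and every tuning parameter $n\ge6$. As the remainder term $\delta=1/(2n)$ tends to zero, we find the best constant valid for all weights to within $o(1)$. This also gives, to within $o(1)$, the best constant in the original equal weight problem. For given weights, the best constant is given to first order by a variational formula whose value lies between $\frac12\log\delta^{-1}$ and $2\log\delta^{-1}$.

AMS subject classifications: 62C20, 62E17, 62F10.
Keywords and phrases: Quadratic functionals, weighted non-central chi-square, thresholding, oracle inequality, higher order minimaxity.

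## 1 Introduction

This paper studies the price of imitating an oracle when estimating a positive quadratic form in a Gaussian mean. Johnstone (2001a) treated the squared length of the mean, that is, the non-centrality $\xi$ of a $\chi^2_d(\xi)$ variable. His risk bounds for soft thresholding give

$$E(\hat\xi-\xi)^2\le(2\log d+1)\{1+\min(\xi^2,2d+4\xi)\},\qquad d\ge3,\tag{1}$$

and he showed that the best constant $\Lambda_d$ in (1) satisfies $\Lambda_d\sim2\log d$. Johnstone (2001b) extended the method to weights in an interval $[1,\bar\alpha]$. As stated in Johnstone (2001a, Proposition 5.1), that bound loses an unspecified multiple of $\bar\alpha^2$. Related work on quadratic functionals, for example Laurent and Massart (2000), Cai and Low (2006) and Klemelä (2006), is directed at adaptation over smoothness classes.

Section 2 removes both the restriction on the weights and the loss in the constant. The device is to decide whether signal is present from a second quadratic form, in which large weights are tempered. A refinement lowers the constant, as the remainder $\delta$ tends to $0$, uniformly over weights and dimensions.

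Section 3 shows that the refined constant is optimal to within $o(1)$ when the weights are sufficiently diffuse. For the problem (1), as $d\to\infty$,

$$\Lambda_d=\max_{\nu\ge0}\ \nu^2\,\Phi\Big(\sqrt{2\log d-\log(\pi\log d)-2}-\nu\Big)+o(1).\tag{2}$$

In particular $\Lambda_d=2\log d-(2+o(1))\sqrt{2\log d\,\log\log d}$. That section also shows that for general weights no function of the unbiased estimate alone attains even the right order.

Section 4 finds the best constant to first order for each individual set of weights, and Section 5 gives two examples. The Appendix contains facts about weighted $\chi^2$ distributions and the longer proofs.

## 2 Estimating a weighted norm of a Gaussian vector

We observe $y\sim N_d(\theta,I)$ and wish to estimate $\rho=\sum\alpha_k\theta_k^2$, where all $\alpha_k>0$. A positive definite form and a known nonsingular covariance reduce to this case by a linear transformation. The unbiased estimate is $U=\sum\alpha_k(y_k^2-1)$. We scale the weights so that $\mathrm{Var}_0\,U=2\sum\alpha_k^2=1$, and put

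$$\alpha_*=\max\alpha_k,\qquad \sigma^2=\mathrm{Var}_\theta\,U=1+4\sum\alpha_k^2\theta_k^2,\qquad\mu=\rho/\sigma.$$

Since $\alpha_*\le1/\sqrt2$,

$$\sigma^2\le1+2\sqrt2\,\rho,\qquad\text{and so}\quad\sigma\le4\mu\ \text{ if }\mu\ge1.\tag{3}$$

An oracle choosing between $0$ and $U$ has risk $\min(\rho^2,\sigma^2)$. Write $r(\hat\rho,\theta)=E_\theta(\hat\rho-\rho)^2$, and call

$$\sup_\theta\ \frac{r(\hat\rho,\theta)}{\delta+\min(\rho^2,\sigma^2)}$$

the *oracle ratio* of $\hat\rho$. Let $\Lambda(\alpha,\delta)$ be its infimum over all estimators, and let $L=\log\delta^{-1}$. Problem (1) is the case of equal weights and $\delta=1/(2d)$. Below, $c$ and $C$ are positive absolute constants. The symbols $O$ and $o$ refer to $\delta\to0$ and are uniform in $d,\alpha,\theta$.

For $\lambda>0$, define tempered weights and the corresponding statistic by

$$x_k=2\lambda\alpha_k,\qquad w_k=\frac{\alpha_k}{1+x_k},\qquad S=\sum w_k(y_k^2-1).$$

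Up to an additive constant, $\lambda S$ is the log likelihood ratio of the prior $\theta_k\sim N(0,x_k)$ against $\theta=0$. Such statistics are familiar in minimax testing (Ingster and Suslina, 2003). With $b=1+2\lambda\alpha_*$, our estimate is

$$\hat\rho_\lambda=\big(\min\{U,\ b(S-\lambda)\}\big)_+ .$$

For equal weights this is the soft threshold rule $(U-b\lambda)_+$. In general it resembles the firm shrinkage of Gao and Bruce (1997).

**Theorem 2.1** *For all $d$, $\alpha$, $\theta$ and $\lambda>0$,*

$$r(\hat\rho_\lambda,\theta)\le(\lambda^2+2)\sigma^2,\tag{4}$$

$$r(\hat\rho_\lambda,\theta)\le2\sigma^2+(\lambda^2+1)b^2,\tag{5}$$

$$r(\hat\rho_\lambda,\theta)\le\rho^2+\min\{\sigma^2,\ 3\lambda^{-2}e^{\lambda\rho-\lambda^2/2}\}.\tag{6}$$

Bounds (4) and (6) involve the weights only through $\rho$ and $\sigma$. Bound (5) shows that the factor $\lambda^2$ is not paid once $\sigma$ is large.

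The proof rests on the next lemma, which says that $S$ behaves about as well as a $N(\mu,1)$ variable. Put

$$D=E_\theta S=\sum w_k\theta_k^2,\qquad v=\mathrm{Var}_\theta\,S=\sum w_k^2(2+4\theta_k^2),\qquad\beta=2\sum\frac{\alpha_k^2x_k}{1+x_k}.$$

**Lemma 2.1** *Let $m=\mu/\lambda$.*

*(a) $E_\theta e^{\lambda S}\le\exp\{\lambda\rho+\lambda^2(1-\beta)/2\}$.*

*(b) If $\rho>0$, then $\kappa_0=\rho/D$ lies in $[1,b]$, and*

$$\kappa_0^2v\le\kappa_0^2+\sigma^2-1,\qquad D\ge\frac{2\lambda m^2}{1+m^2-(m-1/\sigma)^2}.$$

*(c) If $\mu\ge\lambda$, then $D-\lambda\ge(\mu-\lambda)\max(1,\sqrt v)$, and some $\kappa\in(0,b]$ satisfies*

$$E_\theta[\kappa(S-\lambda)-\rho]^2\le(\lambda^2+1)\sigma^2.$$

*(d) If $2\lambda/3\le\mu\le\lambda$, then $\lambda-D\le(\lambda-\mu)\sqrt{v+2\beta}$.*

**Proof of Theorem 2.1** Lemma 2.1 is proved in the Appendix. Since $0\le\hat\rho_\lambda\le U_+$,

$$r(\hat\rho_\lambda,\theta)\le\rho^2+E(\hat\rho_\lambda-\rho)_+^2\le\rho^2+\sigma^2.$$

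Also, part (a) and the inequality $z_+^2\le4(e\lambda)^{-2}e^{\lambda z}$ give

$$E(\hat\rho_\lambda-\rho)_+^2\le b^2E(S-\lambda)_+^2\le4(e\lambda)^{-2}\,b^2e^{-\lambda^2\beta/2}\,e^{\lambda\rho-\lambda^2/2}.$$

Keeping only the largest weight in $\beta$, we have $b^2e^{-\lambda^2\beta/2}\le e^{f(b-1)}$, where $f(x)=2\log(1+x)-x^3/(4+4x)$. The function $f$ is concave, with $f'(3/2)>0$ and $f'(2)=-1/9$. Hence $f\le f(2)+1/18<\log5$. As $20/e^2<3$, this proves (6).

For any $\kappa\in(0,b]$ we have $\min\{U,\kappa(S-\lambda)\}\le\hat\rho_\lambda\le U_+$, and therefore

$$r(\hat\rho_\lambda,\theta)\le\sigma^2+E[\kappa(S-\lambda)-\rho]^2.$$

Here $\kappa$ may depend on $\theta$. Part (c) gives (4) when $\mu\ge\lambda$, and the choice $\kappa=\kappa_0$ with part (b) gives (5) when $\rho>0$. The remaining cases follow from (6). ∎

### 2.1 Oracle Inequalities

The first inequality is non-asymptotic. For equal weights and $n=d\ge6$ it is exactly the bound (1).

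**Corollary 2.1** *Let $n\ge6$ be real and $\lambda^2=2\log n-1$. For all $d$, $\alpha$ and $\theta$,*

$$r(\hat\rho_\lambda,\theta)\le(2\log n+1)\Big\{\frac1{2n}+\min(\rho^2,\sigma^2)\Big\}.\tag{7}$$

The second gives the best constant. With $\Phi$ and $\phi$ the standard normal distribution function and density, define

$$G(\lambda)=\max_{\nu\ge0}\nu^2\Phi(\lambda-\nu),\qquad\lambda_\delta^2=2L-\log(4\pi L)-2.$$

**Theorem 2.2** *As $\delta\to0$,*

$$\sup_{d,\alpha}\Lambda(\alpha,\delta)=G(\lambda_\delta)+o(1)=2L-2\sqrt{2L\log L}+O\big(\sqrt{L/\log L}\big).\tag{8}$$

*Moreover $\Lambda(\alpha,\delta)=G(\lambda_\delta)+o(1)$ along any sequence of problems with $\delta\to0$ and $\alpha_*L^{3/2}\to0$.*

The upper bound comes from the following rule, with $\lambda$ close to $\lambda_\delta$. Let $g(z)=e^z/(1+e^z)$ and $\lambda_1=\lambda+\lambda^{3/4}$, and set

$$X=S+\lambda\beta/4,\quad Z=\lambda(X-\lambda),\quad H=\max\{\lambda_1g(Z),e^{Z/2}\},\quad\tilde\rho=\min(U_+,H).\tag{9}$$

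The logistic term imitates a two point Bayes rule near the threshold, and the exponential term removes the cap on $U$ beyond it. Corollary 2.1 and the upper bound are proved in the Appendix. The lower bound is Proposition 3.1.

For equal weights $\alpha_*=(2d)^{-1/2}$, and $\tilde\rho$ depends only on $|y|^2$. Taking $\delta=1/(2d)$ and using Lemma 6.2 then gives (2).

*Remark.* The rule $(U-\lambda)_+$ with $\lambda^2=2\log d$, used in (1), misses the second term of (2). At $\rho=2\lambda$ we have $E(\lambda-U)_+\le\sigma^2/(4\lambda)$, so its squared bias is at least $\lambda^2-\sigma^2/2$. As $\sigma^2=1+o(\lambda^{-2})$ there, its oracle ratio is at least $2\log d-\frac12-o(1)$.

*Remark.* For a normal mean, the corresponding problem goes back to Bickel (1983), and the oracle formulation to Donoho and Johnstone (1994). The term $-2\sqrt{2L\log L}$ and the second order failure of soft thresholding were found in the sparse normal mean problem by Johnstone (1994); see Han (2026) for finer comparisons of Bayes rules in that model. The new point in (8) is that the skewness and the $\theta$-dependent variance of a weighted $\chi^2$ never raise the constant by more than $o(1)$ above its value for diffuse weights.

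## 3 Lower Bounds

We first complete Theorem 2.2. The method is the two point Bayes argument of Johnstone (2001a, Section 3), with a Gaussian prior in place of the second point. Compare also Brown and Low (1996).

**Proposition 3.1** *If $\delta\to0$ and $\alpha_*L^{3/2}\to0$, then $\Lambda(\alpha,\delta)\ge G(\lambda_\delta)-o(1)$.*

**Proof** Define $\lambda$ by $\phi(\lambda)=\lambda\delta$. Then $(\lambda-1/\lambda)^2=\lambda_\delta^2+o(1)$, so $G_*=G(\lambda-1/\lambda)$ equals $G(\lambda_\delta)+o(1)$ by Lemma 6.2. Let $\nu$ attain the maximum defining $G_*$, and put $a=\lambda-\nu$. The same lemma gives $\nu\sim\lambda$ and $\phi(a)\sim2/\lambda$, whence

$$\nu^2\Phi(a)=G_*+\nu^2\{\Phi(a)-\Phi(a-1/\lambda)\}=G_*+2+o(1).\tag{10}$$

It is enough to consider an estimator $\hat\rho$ with oracle ratio $\Lambda\le G_*$. Give the $\theta_k$ independent $N(0,u_k)$ priors with $u_k=2\nu\alpha_k$, and write $\bar E$ for the joint expectation. Then

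$$\bar E(\rho-\nu)^2=8\nu^2\sum\alpha_k^4\le4\nu^2\alpha_*^2,\qquad\bar E\sigma^2\le1+4\nu\alpha_*.$$

Since $\lambda^3\alpha_*\to0$, the triangle inequality gives

$$\bar E(\hat\rho-\nu)^2\le\big\{\sqrt{\Lambda(\delta+1+4\nu\alpha_*)}+2\nu\alpha_*\big\}^2=\Lambda+o(1).$$

Put $N=\phi(a)/\phi(\lambda)=e^{\nu a+\nu^2/2}$. Then $NE_0\hat\rho^2\le N\Lambda\delta=\Lambda\phi(a)/\lambda\le2+o(1)$. Let $M$ be the likelihood ratio of the marginal law of $y$ to $P_0$. Minimizing pointwise over the value of $\hat\rho$,

$$\Lambda+2+o(1)\ge E_0[N\hat\rho^2+M(\hat\rho-\nu)^2]\ge\nu^2\,\bar E\frac N{N+M}.\tag{11}$$

Under the marginal law,

$$\log M=\nu Y+\tfrac12\sum\{u_k-\log(1+u_k)\}\le\nu Y+\nu^2/2,$$

where $Y=\sum\alpha_k(z_k^2-1)$ and the $z_k$ are independent standard normals. The variable $Y$ has variance $1$ and skewness at most $4\alpha_*$. Let $\zeta$ be independent of $Y$, with distribution function $g$. By Lemma 6.1(b),

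$$\bar E\frac N{N+M}\ge P(Y\le a-\zeta/\nu)\ge E\Phi(a-\zeta/\nu)-C\alpha_*=\Phi(a)-o(\nu^{-2}).$$

The last step is a second order Taylor expansion. It uses $E\zeta=0$, dominated convergence and $a\to\infty$. Comparison of (10) and (11) finishes the proof. ∎

Next we show that a second statistic is needed.

**Proposition 3.2** *For each $\delta$ there are weights in dimension $2$ such that, as $\delta\to0$, every estimator of the form $f(U)$ has oracle ratio at least $(1-o(1))L^2$.*

**Proof** Take $\alpha_2=\eta$ and $\theta=(0,\sqrt{L/\eta})$, so that $\rho=L$ and $\sigma^2=1+4\eta L$. Let $V=(\chi_1^2-1)/\sqrt2$. As $\eta\to0$, the laws of $U$ under $0$ and $\theta$ converge in total variation to those of $V$ and $V+L$. Choose $\eta$ so that both distances, and $\sigma^2-1$, are at most $\delta$.

Suppose that $f(U)$ has oracle ratio at most $L^2$, and let $B=\{f>1\}$. Then $P(V\in B)\le(L^2+1)\delta$. For large $L$ the density of $V$ exceeds $e^{-0.8L}$ on $[L-1,1.1L]$, so the part of $B$ in that interval has Lebesgue measure $o(1)$. Hence $P(V+L\in B)\to0$, and $r(f(U),\theta)\ge(1-o(1))(L-1)^2$. ∎

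## 4 The constant for given weights

For particular weights, (8) can be too large by a factor of four. For $u\in[0,\infty)^d$, let $\rho(u)$ and $\sigma^2(u)$ be the values of $\rho$ and $\sigma^2$ when $\theta_k^2=u_k$. Define

$$\Psi(u)=\tfrac12\sum\{u_k-\log(1+u_k)\},\qquad K(L)=K(\alpha,L)=\max\Big\{\frac{\rho(u)^2}{\sigma^2(u)}:\Psi(u)\le L\Big\}.$$

Here $\Psi(u)$ is the Kullback–Leibler divergence of $\prod N(0,1+u_k)$ from $N_d(0,I)$.

**Theorem 4.1** *For all weights, $L/2\le K(\alpha,L)\le2L$. There are absolute constants $C$ and $L_0$ such that, for $L\ge L_0$ and all $d$ and $\alpha$,*

$$K(\alpha,L)-C\sqrt{L\log L}\ \le\ \Lambda(\alpha,\delta)\ \le\ K(\alpha,L)+C\sqrt L.\tag{12}$$

**Proof** We use the elementary bounds

$$\frac{u^2}{2(1+u)}\le u-\log(1+u)\le\frac{u^2}{1+u},\qquad u\ge0.\tag{13}$$

By Cauchy–Schwarz, $\rho(u)^2/\sigma^2(u)\le\sum u_k^2/(2+4u_k)$, and by (13) this sum lies between $\Psi(u)/2$ and $2\Psi(u)$. Equality holds in Cauchy–Schwarz on the curve $u_k=2t\alpha_k/(1-4t\alpha_k)$, $0\le t<1/(4\alpha_*)$, along which $\Psi$ takes all nonnegative values. So $L/2\le K\le2L$.

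For $0<t\le1$ we have $\Psi(tu)\le t\Psi(u)$ and $\sigma(tu)\le\sigma(u)$. Therefore

$$K(L)\le K(L')\le(L'/L)^2K(L),\qquad L\le L'.\tag{14}$$

*A family of tests.* For $\gamma>0$ put

$$h_k=(2\gamma\alpha_k-4\gamma^2\alpha_k^2)_+\le\min(2\gamma\alpha_k,\tfrac14),\qquad T_\gamma=\sum h_k(y_k^2-1)-\gamma^2.$$

Note that $\rho^2/\sigma^2=\sup_\gamma(2\gamma\rho-\gamma^2\sigma^2)$, and that

$$2\gamma\rho(u)-\gamma^2\sigma^2(u)\le\langle h,u\rangle-\gamma^2,\tag{15}$$

with equality if $u$ vanishes wherever $h$ does.

If $h\ne0$, choose $s\in(0,1/(2\max h_k))$ so that $u_k^*=2sh_k/(1-2sh_k)$ satisfies $\Psi(u^*)=L$. Since $\Psi$ is convex and $\nabla\Psi(u^*)=sh$, the point $u^*$ maximizes $\langle h,u\rangle$ on $\{\Psi\le L\}$. By (15),

$$\langle h,u^*\rangle-\gamma^2\le K(L),\qquad\text{with equality for some }\gamma.\tag{16}$$

For equality, take $\gamma=\rho/\sigma^2$ at a point attaining $K(L)$.

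The likelihood ratio $M$ of $\prod N(0,1+u_k^*)$ to $P_0$ is given by

$$\log M=L+s\sum h_k(y_k^2-1-u_k^*).\tag{17}$$

Hence $P_0(T_\gamma>K(L))\le P_0(M>e^L)\le e^{-L}$. When $h=0$ the event $T_\gamma>K(L)$ is empty.

*Upper bound.* Let $L_+=L+6\log L$ and $\tau^2=K(L_+)+4\sqrt L$. Let $\Gamma$ consist of the multiples of $1/(4\tau+4)$ in $(0,\tau+1]$, so that $|\Gamma|\le CL$. Define

$$\check\rho=U_+1_R,\qquad R=\Big\{\max_{\gamma\in\Gamma}T_\gamma>\tau^2\Big\}.$$

Then $r(\check\rho,\theta)\le\rho^2P(R^c)+\sigma^2$. We show that the oracle ratio is at most $\Lambda_+=(\tau+1)^2+5$, which is $K(L)+O(\sqrt L)$ by (14).

If $\mu\le\tau+1$, clearly $r\le\Lambda_+\sigma^2$. Otherwise (3) shows that $[\tau/\sigma,\mu/\sigma]$ has length at least $1/(4\tau+4)$, so it contains some $\gamma\in\Gamma$. With $t=\gamma\sigma\in[\tau,\mu]$, (15) and $h_k\le2\gamma\alpha_k$ give

$$ET_\gamma-\tau^2\ge2t\mu-t^2-\tau^2\ge t(\mu-\tau),\qquad\mathrm{Var}\,T_\gamma\le4t^2.$$

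By Cantelli's inequality and Cauchy–Schwarz,

$$\mu^2P(R^c)\le\frac{4\mu^2}{4+(\mu-\tau)^2}\le\tau^2+4.$$

So $r\le\Lambda_+\sigma^2$ in all cases.

If $\rho\ge3/\tau$, then (3) gives $r\le\rho^2+\sigma^2\le\Lambda_+\rho^2$. If $\rho<3/\tau$, then $\sum h_k\theta_k^2\le2\gamma\rho\le7$ for all $\gamma\in\Gamma$. Writing $y=\theta+z$,

$$T_\gamma(y)=T_\gamma(z)+\sum h_k\theta_k^2+2\sum h_k\theta_kz_k,$$

and the last term is normal with variance at most $7$. Thus

$$P(T_\gamma>\tau^2)\le e^{-L_+}+e^{-(4\sqrt L-7)^2/14}\le2e^{-L_+},$$

and $P(R)\le C\delta L^{-5}$. By Lemma 6.1(a), for large $L$,

$$E\check\rho^2\le L^4P(R)+EU^21\{|U|>L^2\}\le\delta.$$

Hence $r\le\rho^2+\delta$, which completes the upper bound.

*Lower bound.* Let $L_-=L-4\sqrt{L\log L}$. Take $\gamma,h,s,u^*,M$ giving equality in (16) at level $L_-$. Let $\pi$ be the prior $\prod N(0,u_k^*)$, and put $W=s\sum h_k\theta_k^2$. By (13) its prior mean $\bar W$ is at most $2L$. We restrict the prior to the thin shell

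$$\mathcal E=\{\bar W<W\le\bar W(1+1/L)^2\}.$$

A centred variable $Y$ with $EY^2=1$ and $EY^4\le15$ has $E|Y|\ge15^{-1/2}$. So each of its signs has probability at least $(E|Y|/2)^2\ge1/60$. By Lemma 6.1(a), $p=\pi(W\le\bar W)$ therefore lies in $[1/60,59/60]$.

The Gaussian isoperimetric inequality (Borell, 1975) states that an $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $P(F\le t+\ell x)\ge\Phi(\Phi^{-1}P(F\le t)+x)$ for $x\ge0$. It applies to $F=\sqrt W$ with $\ell=\sqrt{\bar W}$, and gives

$$\pi(\mathcal E)\ge\Phi(\Phi^{-1}(p)+1/L)-p\ge c/L.$$

Let $\theta\in\mathcal E$ lie in the support of $\pi$. The equality cases of (15) and (16) give $\mu^2\ge K(L_-)$. By (17) and $sh_k<1/2$,

$$E_\theta\log M=L_-+W-\bar W\le L_-+5,\qquad\mathrm{Var}_\theta\log M\le\bar W+2W\le7L.$$

Lemma 6.1(a) then yields $P_\theta(M>e^LL^{-5})\le1/L$.

Now let $\hat\rho$ have oracle ratio $\Lambda\le3L$, and put $B=\{\hat\rho>1\}$. Then $P_0(B)\le3L\delta$, and

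$$\int P_\theta(B,\ M\le e^LL^{-5})\,\pi(d\theta)\le e^LL^{-5}P_0(B)\le3L^{-4}.$$

Since $\pi(\mathcal E)\ge c/L$, some $\theta$ as above has $P_\theta(B)\le2/L$. At that point $r(\hat\rho,\theta)\ge(1-2/L)(\mu-1)^2\sigma^2$, so that

$$(1+\delta)\Lambda\ge(1-2/L)\big(\sqrt{K(L_-)}-1\big)^2.$$

With (14), this gives the lower bound in (12). ∎

## 5 Illustration: few and many degrees of freedom

For equal weights, replacing $u$ by its average leaves $\rho$ and $\sigma$ unchanged and does not increase $\Psi$. Thus

$$K=\frac{d\,\bar u^2}{2+4\bar u},\qquad\text{where }\bar u>0\text{ solves }\ \bar u-\log(1+\bar u)=2L/d.$$

By Theorem 4.1, as $\delta\to0$ the best constant is asymptotic to $2L$ if $d/L\to\infty$, and to $L/2$ if $d/L\to0$. Every intermediate multiple of $L$ occurs with $d$ proportional to $L$.

When $d=o(L)$ the weights do not matter to first order. For any $\alpha$, Jensen's inequality on $\{\Psi\le L\}$ gives $\sum u_k^2/(2+4u_k)\le d\bar u/4$, and $d\bar u\sim2L$. Together with $K\ge L/2$, this shows that $\Lambda(\alpha,\delta)\sim L/2$.

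## 6 Appendix

### 6.1 Weighted $\chi^2$ distributions

**Lemma 6.1** *Let $Q=\sum a_ky_k^2$, with $0\le a_k\le a_*$, have variance $V>0$. Put $Y=(Q-EQ)/\sqrt V$, and let $\varsigma=8V^{-3/2}\sum a_k^3(1+3\theta_k^2)$ be its skewness.*

*(a) $EY^4\le15$, and $P(|Q-EQ|\ge t)\le2\exp\{-t^2/(2V+4a_*t)\}$ for $t>0$.*

*(b) $\sup_t|P(Y\le t)-\Phi(t)|\le C\varsigma$.*

*(c) If $\varsigma\le c$, then $P(Y\le t)\le\Phi(t+C\varsigma(1+|t|))$ for all real $t$.*

Parts (a) and (b) are standard; for the tail bound see Rohde and Dümbgen (2008, Proposition 5). The concavity used for (c) is the one exploited by Paouris and Valettas (2018).

**Proof** The cumulants of $Q$ are $k_j=2^{j-1}(j-1)!\sum a_k^j(1+j\theta_k^2)$. Hence $k_4\le12V^2$, and $k_j\le\frac12j!\,V(2a_*)^{j-2}$ for $j\ge2$. These give the moment bound and Bernstein's inequality in (a).

We have

$$\log Ee^{isQ}=\sum\Big\{-\tfrac12\log(1-2ia_ks)+\frac{ia_ks\,\theta_k^2}{1-2ia_ks}\Big\},$$

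and the third derivative of this function has modulus at most $k_3$. So $|\log Ee^{isY}+s^2/2|\le\varsigma|s|^3/6$. It follows that $|Ee^{isY}-e^{-s^2/2}|\le\varsigma|s|^3e^{-s^2/3}$ for $|s|\le1/\varsigma$. Esseen's smoothing inequality gives (b).

Ehrhard (1983) proved that a Gaussian measure $P$ and convex sets $A,B$ satisfy

$$\Phi^{-1}P(pA+(1-p)B)\ge p\,\Phi^{-1}P(A)+(1-p)\Phi^{-1}P(B),\qquad0\le p\le1.$$

Since $Q$ is convex in $y$, the function $q(t)=\Phi^{-1}P(Y\le t)$ is concave. By (b), $|q(t)-t|\le C\varsigma$ on $[0,1]$. Outside this interval $q$ lies below the line through $(0,q(0))$ and $(1,q(1))$. This proves (c). ∎

### 6.2 The function $G$

**Lemma 6.2** *The function $\sqrt G$ is increasing and $1$-Lipschitz. As $\lambda\to\infty$, any maximizer $\nu=\lambda-a$ in $G(\lambda)$ has $a>0$ and $\phi(a)\sim2/\lambda$, and*

$$G(\lambda)=\lambda^2-2\lambda\sqrt{2\log\lambda}+O\big(\lambda/\sqrt{\log\lambda}\big).$$

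*In particular, $|G(\lambda)-G(\lambda')|\le C|\lambda^2-\lambda'^2|$ for large $\lambda,\lambda'$.*

**Proof** The first claim follows from $\sqrt{G(\lambda)}=\max_a(\lambda-a)\sqrt{\Phi(a)}$. A maximizer satisfies $\nu\phi(a)=2\Phi(a)$. For large $\lambda$ this excludes $a\le0$, where $\Phi/\phi$ is bounded. Thus $\lambda\phi(a)\ge1$, so $a\le\sqrt{2\log\lambda}$ and $\nu\sim\lambda$. It follows that $\phi(a)\sim2/\lambda$, that $a^2=2\log\lambda+O(1)$, and that $1-\Phi(a)=O(1/(\lambda a))$. Substitution gives the expansion. ∎

### 6.3 The tempered statistic

**Proof of Lemma 2.1** (a) A Gaussian integral gives

$$\log E_\theta e^{\lambda S}=\lambda\rho+\tfrac12\sum\Big\{\log(1+x_k)-\frac{x_k}{1+x_k}\Big\}.$$

By (13), the second term is at most $\sum x_k^2/(4+4x_k)=\lambda^2(1-\beta)/2$.

(b) Clearly $1\le\kappa_0\le b$. Two applications of Cauchy–Schwarz give

$$\rho^2\le D\sum\alpha_k(1+x_k)\theta_k^2=D\{\rho+\lambda(\sigma^2-1)/2\},\tag{18}$$

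$$D^2\le\rho\sum\frac{\alpha_k\theta_k^2}{(1+x_k)^2}=\rho\Big\{D-2\lambda\sum w_k^2\theta_k^2\Big\}.\tag{19}$$

Inequality (18) is the stated bound on $D$. Now put

$$t=\rho/\lambda,\qquad s^2=1+2t(\kappa_0-1),\qquad R^2=\kappa_0^2+s^2-1.$$

Then (18) says that $s\le\sigma$, and (19) says that $4\kappa_0^2\sum w_k^2\theta_k^2\le s^2-1$. Since $2\sum w_k^2\le1$, we obtain $\kappa_0^2v\le R^2$, which proves (b).

(c) Here $t\ge\sigma\ge s$. So $s^2-1\ge(s+1)(\kappa_0-1)$, that is, $\kappa_0\le s$. Take $\kappa=\kappa_0s/R$. Then $\kappa\le\kappa_0\le\min(b,\sigma)$ and $\kappa^2v\le\sigma^2$. We claim that

$$0\le\rho-\kappa(D-\lambda)=\lambda\{t-(s/R)(t-\kappa_0)\}\le\lambda s.\tag{20}$$

The left inequality holds because $s\le R$. The right one is equivalent to $t(R-s)\le s(R-\kappa_0)$. Since

$$R-s=\frac{\kappa_0^2-1}{R+s},\qquad R-\kappa_0=\frac{2t(\kappa_0-1)}{R+\kappa_0},$$

it follows from $(\kappa_0+1)(R+\kappa_0)\le2s(R+s)$, which holds because $1\le\kappa_0\le s$.

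Adding squared bias and variance gives the second assertion of (c). Also (20) gives $D-\lambda\ge(\mu-\lambda)\sigma/\kappa$, and $\sigma/\kappa\ge\max(1,\sqrt v)$.

(d) Put $q=D/\lambda$ and $\tilde v=1+4\sum w_k^2\theta_k^2$. Since $2\sum w_k^2\ge1-2\beta$, we have $\tilde v\le v+2\beta$. By Cauchy–Schwarz,

$$\sigma\sqrt{\tilde v}\ge1+4\sum\alpha_kw_k\theta_k^2=1+2(m\sigma-q).$$

It therefore suffices to show that

$$F(q)=(1-m)(1+2m\sigma-2q)-\sigma(1-q)\ge0.$$

The function $F$ is increasing, and (18) gives $q\ge q_0=2m^2\sigma^2/(2m\sigma+\sigma^2-1)$. Direct expansion shows that

$$F(q_0)=\frac{(\sigma-1)^2\{(2m-1)\sigma-(1-m)\}}{2m\sigma+\sigma^2-1},$$

which is nonnegative for $m\ge2/3$. ∎

**Proof of Corollary 2.1** Put $\delta=1/(2n)$. In view of (4), we need only show that $r\le(\lambda^2+2)(\delta+\rho^2)$. This follows from (6) if $\sigma^2\le(\lambda^2+1)\rho^2$. Otherwise (3) gives

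$$z=\lambda\rho<\frac{\sqrt2\lambda+\lambda\sqrt{\lambda^2+3}}{\lambda^2+1}\le\frac1{\sqrt2}+\frac3{2\sqrt2}<1.77.$$

On this range $e^z\le1+z+z^2\le\frac76+\frac52z^2$. For $n\ge6$ we have $\lambda^2>2.58$, $3\lambda^{-2}e^{-\lambda^2/2}\le3.84\,\delta$ and $\delta\le1/12$. So (6) yields

$$r\le\rho^2+4.48\,\delta+9.6\,\delta\lambda^2\rho^2\le(\lambda^2+2)(\delta+\rho^2).\qquad∎$$

**Proof of the upper bound in Theorem 2.2** Fix $\eta\in(0,1/2)$ and define $\lambda$ by $\phi(\lambda)=(1-\eta)\lambda\delta$. Then

$$(\lambda-1/\lambda)^2=\lambda_\delta^2-2\log(1-\eta)+o(1).$$

By Lemma 6.2, $G_*=G(\lambda-1/\lambda)$ equals $G(\lambda_\delta)+O(\eta)+o(1)$. Since $\eta$ is arbitrary, it suffices to show that the risk $r$ of the rule (9) satisfies, for small $\delta$,

$$r\le G_*(\delta+\rho^2)\qquad\text{and}\qquad r\le(G_*+o(1))\sigma^2.\tag{21}$$

Let $B=\{H>\rho/2\}\cup\{U<\rho/2\}$. Off $B$ we have $\tilde\rho=H\le\rho$, and so

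$$(\tilde\rho-\rho)^2\le(\rho-H)_+^2+(U-\rho)^21_B.\tag{22}$$

Put $J=E(\rho-H)_+^2/\sigma^2\le\mu^2$. Then $r\le(J+1)\sigma^2\le\rho^2+\sigma^2$.

*The first bound in (21).* Let $\tilde E$ denote expectation under $P_\theta$ tilted by $e^Z$. Since $g(z)^2=e^zg'(z)$, Lemma 2.1(a) gives

$$EH^2\le e^{\lambda\rho-\lambda^2/2-\lambda^2\beta/4}\{\lambda_1^2\,\tilde Eg'(Z)+1\}.\tag{23}$$

Under the tilted law the $y_k$ are independent normals with variances $1+x_k$. Hence the characteristic function of $X$ at $s$ has modulus at most

$$\prod(1+4\alpha_k^2s^2)^{-1/4}\le(1+4\alpha_*^2s^2)^{-1/(8\alpha_*^2)},$$

by concavity of the logarithm. The right side decreases to $e^{-s^2/2}$ as $\alpha_*\downarrow0$.

If $\alpha_*\le\lambda^{-1/2}$, Fourier inversion bounds the tilted density of $X$ by $(1+o(1))/\sqrt{2\pi}$. Then $\tilde Eg'(Z)\le(1+o(1))/(\lambda\sqrt{2\pi})$. If $\alpha_*>\lambda^{-1/2}$, then $\beta\ge\alpha_*^2>1/\lambda$, so (23) contains a factor at most $e^{-\lambda/4}$, and we use $g'\le1/4$. In both cases

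$$EH^2\le(1+o(1))\lambda\phi(\lambda)e^{\lambda\rho}=(1-\eta+o(1))\lambda^2\delta\,e^{\lambda\rho}.$$

For $\rho\le2/\lambda$, use $e^{\lambda\rho}\le1+4\lambda\rho$ and $4\lambda^3\delta\rho\le\rho^2+4\lambda^6\delta^2$ to obtain

$$r\le\rho^2+EH^2\le2\rho^2+(1-\eta+o(1))\lambda^2\delta.$$

For $\rho>2/\lambda$, (3) gives $r\le\rho^2+\sigma^2\le(1+\sqrt2\lambda+\lambda^2/4)\rho^2$. Since $G_*\sim\lambda^2$, the first bound follows.

*The second bound in (21).* Let $A=2\sqrt{\log\lambda}$ and $a=\lambda-\mu$. We distinguish four cases. In the first three we show that $J+1\le G_*$.

*Case 1: $a\ge A$.* Here $J+1\le(\lambda-A)^2+1\le G_*$ by Lemma 6.2.

*Case 2: $a\le-3$.* By (3), $\rho\le4\mu^2$. So $H<\rho$ forces $X-\lambda<2\lambda^{-1}\log(4\mu^2)\le(\mu-\lambda)/2$. Lemma 2.1(c) and Chebyshev's inequality give

$$J\le\frac{4\mu^2}{(\mu-\lambda)^2}\le4(1+\lambda/3)^2\le G_*-1.$$

*Case 3: $-3<a<A$ and $\max(\beta,\sigma-1)\ge\lambda^{-1/3}$.* Here $m=1+O(A/\lambda)$, and Lemma 2.1(b) gives

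$$EX-\lambda\ge c\lambda(m-1/\sigma)^2+\lambda\beta/4-O(A)\ge c\lambda^{1/3}.$$

Since $w_k\le1/(2\lambda)$, we have $v\le1+2D/\lambda\le3+2(EX-\lambda)/\lambda$. By Chebyshev's inequality, $P(X\le\lambda+1)=o(1)$. When $X>\lambda+1$ we have $H\ge e^{\lambda/2}\ge4\mu^2\ge\rho$. Thus $J=o(\lambda^2)$.

*Case 4: $-3<a<A$ and $\max(\beta,\sigma-1)<\lambda^{-1/3}$.* Since $1-2\beta\le v\le\sigma^2$, we have $v=1+O(\lambda^{-1/3})$. The third cumulant of $X$ is

$$8\sum w_k^3(1+3\theta_k^2)\le\{2\beta+3(\sigma^2-1)\}/\lambda=O(\lambda^{-4/3}).$$

Next, $\lambda-EX\le a\sqrt v$. For $a\le0$ this follows from Lemma 2.1(c). For $a>0$ it follows from Lemma 2.1(d), because

$$a\sqrt{v+2\beta}\le a\sqrt v+a\beta/\sqrt v\le a\sqrt v+\lambda\beta/4.$$

Lemma 6.1(c) now gives, uniformly for $|z|\le3\log\lambda$,

$$P(Z\le z)\le\Phi\big(a+z/\lambda+O(\lambda^{-4/3}\log\lambda)\big).\tag{24}$$

In the present case $\rho=\mu\sigma\le\lambda_1$, so $(\rho-H)_+\le\rho(1-g(Z))$. Let $\zeta$ be the minimum of two independent standard logistic variables, independent of $Z$. Then

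$$P(\zeta>z)=(1-g(z))^2,\qquad E\zeta=-1,\qquad P(|\zeta|>3\log\lambda)=O(\lambda^{-3}).$$

Let $\zeta'$ be $\zeta$ conditioned on $|\zeta|\le3\log\lambda$, so that $E\zeta'=-1+o(1)$. By (24),

$$J\le\mu^2P(Z<\zeta)\le\mu^2E\,\Phi\big(a+\zeta'/\lambda+o(1/\lambda)\big)+o(1).$$

If $a\le1$, this gives $J+1\le\mu^2\Phi(2)+2\le G_*$. If $a>1$, the argument of $\Phi$ is positive, and $\Phi$ is concave there. Jensen's inequality and Lemma 6.2 then give

$$J\le\mu^2\Phi\big(\lambda-1/\lambda+o(1/\lambda)-\mu\big)+o(1)\le G_*+o(1).$$

It remains to treat the last term of (22) when $a>1$. Let $p=P(H>\rho/2)$. If $p\ge\lambda^{-1/2}$, then by Lemma 6.2

$$J+1\le(\lambda+3)^2\big(1-\tfrac34\lambda^{-1/2}\big)+1\le G_*.$$

Otherwise $P(B)\le\lambda^{-1/2}+4/\mu^2=o(1)$. Cauchy–Schwarz and Lemma 6.1(a) then give

$$E(U-\rho)^21_B\le\sigma^2\sqrt{15P(B)}=o(\sigma^2).$$

This proves (21). The expansion in (8) follows from Lemma 6.2. ∎
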